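# Near-Optimal Inapproximability of Similarity Measure Selection, Even with a Relaxed False Positive Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Similarity Measure Selection (SMS) asks for an ensemble of classifiers that detects as many anomalies as possible within a false positive budget. Yan and Eidenbenz showed that it is NP-hard to approximate beyond $1-1/e$. We prove that, for $n$ training samples and any fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish two cases. In the first, some ensemble detects every anomaly at false positive rate at most $2^{-(\log n)^{1-\epsilon}}$. In the second, every ensemble that detects $n^\epsilon$ anomalies raises false alarms on all but $n^\epsilon$ normal samples. Unless P = NP, the trivial ratio $n$ is therefore optimal up to a factor $n^\epsilon$ for every fixed budget in $(0,1)$, even if the budget is relaxed to any constant below 1. A second reduction shows that the dual problem and Red-Blue Set Cover are NP-hard to approximate within $n^{\Omega(1/\log\log n)}$.**

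## I. Introduction

Anomaly detectors are often assembled from simple classifiers, with an alarm raised whenever one of them objects. In the Sim-Watchdog framework of Yan and Eidenbenz [16], each classifier comes from a graph similarity measure. The ensemble is chosen to maximize the detection rate while keeping the false positive rate below a threshold. The main theorem of [16] says that this SMS problem cannot be approximated within $1-1/e+\epsilon$ unless P = NP.

That theorem leaves room for useful algorithms. It does not exclude a smaller constant ratio. Nor does it exclude a good algorithm for an operator who tolerates more false alarms than planned, or whose data admit an almost perfect ensemble. We show that, in the worst case, these concessions do not help even when they are granted together.

For $n$ training samples, our contributions are the following. **(1)** For every fixed threshold in $(0,1)$, SMS is NP-hard to approximate within $n^{1-\epsilon}$, whereas ratio $n$ is trivial. This holds even if an ensemble with perfect detection and false positive rate at most $2^{-(\log n)^{1-\epsilon}}$ exists, and the algorithm may misclassify all but $n^\epsilon$ normal samples. **(2)** We lower the promised false positive rate to $n^{-\Omega(1/\log\log n)}$. The hardness factor is then $n^{\Omega(1/\log\log n)}$ if $\mathrm{P}\ne\mathrm{NP}$, and it remains $n^{1-\epsilon}$ if $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. **(3)** The dual of SMS, which includes Red-Blue Set Cover, is NP-hard to approximate within $n^{\Omega(1/\log\log n)}$.

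Section II reviews earlier work, and Section III defines the problem. Section IV develops the reduction and states the main theorem. Section V concludes. The main theorem is proved in Appendix A, and the dual problem is treated in Appendix B.

## II. Related Work

Yan and Eidenbenz [16] derived their bound from maximum coverage, and a logarithmic bound for the dual from set cover. SMS also contains Densest $k$-Subgraph, with vertices as normal samples and edges as anomalies. Manurangsi's almost-polynomial bound for that problem [12] rests on an exponential-time hypothesis. Closer to our two-sided statement is Feldman's theorem [9] that, for monomials, agreement $1-\eta$ is NP-hard to distinguish from agreement $1/2+\eta$ for every constant $\eta>0$. It extends to almost polynomially small $\eta$ under randomized quasi-polynomial reductions. For the monotone disjunctions considered here, we reach advantage $n^{-1+\epsilon}$ by a deterministic polynomial-time reduction.

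When every anomaly must be detected, the dual problem is Red-Blue Set Cover [3], which is closely related to depth-three Minimum Monotone Satisfying Assignment. See [4, 10] for recent accounts. Dinur and Safra [8] obtained hardness $2^{(\log n)^{1-o(1)}}$ by charging one unit for each pair consisting of a variable of a probabilistically checkable proof (PCP) and a value. We use the same encoding. Their argument turns a $k$-query PCP with error $\eta$ into a gap of about $\eta^{-1/k}$. With the PCP of Dinur, Harsha and Kindler [7], it gives $n^{1/(\log\log n)^C}$ for a constant $C>1$, the strongest earlier NP-hardness bound that we know. We obtain exponent $\Omega(1/\log\log n)$ by analyzing lists of values directly, which avoids the $k$th root.

Several of our tools are borrowed. Dispersers were used for gap amplification by Umans [15] and Zuckerman [17], and we combine them with two-point sampling [5]. Our recursion uses the degree-reducing substitution of [6]. Decoding from an advice point comes from [14], and our inductive invariant is a list version of the distributional soundness of [7]. Interpolation followed by power series lifting underlies the low-degree tests of [2, 11], which build on [13]. Our use of it differs in that the truncated series serves directly as the decoded polynomial. Each listed value thus yields one candidate, and no low-degree testing theorem is needed.

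## III. Problem Formulation

An instance has $n$ samples, each labeled normal or anomalous, and a set $S$ of similarity measures. A binary classification matrix records which samples each measure *flags* as anomalous. As in the hardness proofs of [16], this matrix is the input, and no initial samples are discarded.

A selection $S'\subseteq S$ flags a sample if some member of $S'$ does. The detection rate $d(S')$ and the false positive rate $w(S')$ are the fractions of anomalous and of normal samples that it flags. The **SMS** problem is
$$\max\ d(S')\quad\text{subject to}\quad w(S')\le\gamma .$$
We denote its value by $\mathrm{OPT}_\gamma$ and write ratios as numbers at least 1. Logarithms are to base 2.

We assume $0<\gamma<1$, since the endpoints are easy. For $\gamma=1$ one selects all measures, and for $\gamma=0$ one selects all measures without false alarms. Every member of a feasible selection is feasible alone, so the best feasible selection of size at most one achieves ratio $n$.

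*Definition 1:* An instance of $\mathrm{Gap}_\epsilon(\delta,K)$ has $n/2$ samples of each label. The task is to distinguish the following cases.

- **Yes:** some selection has $d(S')=1$ and $w(S')\le\delta$.
- **No:** every selection that leaves at least $n^\epsilon$ normal samples unflagged flags fewer than $K$ anomalous samples.

## IV. The Reduction Framework

We first describe the constraint systems from which we reduce. We then convert them into classification matrices and state the resulting hardness.

### A. Test Systems and Dispersers

*Definition 2:* A *test system* has variables $V$, an alphabet $\Sigma$ of labels, and tests $\Omega$. Test $\omega$ reads variables $x_1(\omega),\dots,x_k(\omega)$, possibly with repetitions, and has a set of *accepted answers* in $\Sigma^k$.

A *list assignment* gives each variable $x$ a set $A(x)\subseteq\Sigma$. It *covers* $\omega$ if some accepted answer has its $i$th entry in $A(x_i(\omega))$ for every $i$. The system is *satisfiable* if some assignment of singletons covers all tests. It is *$L$-sound* if every assignment of lists of size at most $L$ covers at most a $1/L$ fraction of the tests.

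We use the following dispersers.

*Fact 1 (Zuckerman [17, Theorem 1.9]):* Fix $\epsilon>0$. Given $\nu$ and $2^{-\nu}\le s\le1/2$, one can construct in time $2^{O(\nu)}$ a bipartite multigraph with $2^\nu$ left vertices, $2^{\Omega(\nu)}$ right vertices and left degree $O(\nu/\log(1/s))$, such that every set of at least $2^{\epsilon\nu}$ left vertices is adjacent to at least an $s$ fraction of the right vertices. The implied constants depend only on $\epsilon$.

### B. Constructing Classification Matrices

*Theorem 1:* Fix $\epsilon\in(0,1)$, and let $B$ be sufficiently large. Consider a test system with at most $a$ accepted answers per test, and an integer $L$, such that
$$|V|,|\Sigma|,|\Omega|\le B,\qquad (k\log B)^5\le L\le|\Sigma| .$$
One can construct SMS instances $I_1$ and $I_2$ in times $B^{O(1)}a^{O(\log B/\log L)}$ and $(aB)^{O(1)}$, respectively. Each has $n/2$ samples of each label, where $B\le n\le B^{O(1)}$, and the following hold.

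1. If the system is satisfiable, each instance has a selection with $d=1$ and $w\le L^{-1/4}$.
2. If the system is $L$-sound, a selection that leaves at least $n^\epsilon$ normal samples unflagged flags fewer than $n^\epsilon$ anomalies in $I_1$, and has $d\le L^{-1/4}$ in $I_2$.

*Proof:* **Step 1: Blocks.** Call the elements of $\Omega\times[k]\times\Sigma$ *cells*. Identify them with distinct elements of a prime field $\mathbb F_p$, where $p$ is at most twice the number of cells. A list assignment $A$ *marks* $(\omega,i,\sigma)$ if $\sigma\in A(x_i(\omega))$. Let $\bar A$ be the average of $|A(x_i(\omega))|$ over $(\omega,i)$. The density of marked cells in $\mathbb F_p$ lies between $\bar A/(2|\Sigma|)$ and $\bar A/|\Sigma|$.

Put $\ell=\lceil16|\Sigma|/\sqrt L\rceil\le17|\Sigma|/\sqrt L\le p$. Each $(y,z)\in\mathbb F_p^2$ defines a *block* $(y+iz)_{0\le i<\ell}$, which is *hit* if it contains a marked cell.

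If $\bar A\le1$, a union bound shows that at most a $17/\sqrt L$ fraction of the blocks are hit. If $\bar A\ge\sqrt L$, a random block has at least 8 marked entries in expectation. Its entries are pairwise independent, so by Chebyshev's inequality at most $1/8$ of the blocks are not hit.

**Step 2: Normal samples.** Let $n/2=2^\nu\ge B$, where $\nu=O(\log B)$ is large enough that the right sides in Fact 1 have at least $4B^6\ge\max(p^2,|\Omega|)$ vertices. Take the disperser with $s=1/2$ and degree $D=O(\log B)$. Its left vertices are the normal samples. Assign one block to each right vertex, using the blocks as evenly as possible. A set of blocks of density $\mu$ then occupies at most a $2\mu$ fraction of the right vertices.

Call a right vertex *heavy* if its degree exceeds eight times the average. At most $1/8$ of the right vertices are heavy. We say that $A$ *triggers* a normal sample if the block of one of its non-heavy neighbors is hit.

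- If $\bar A\le1$, the fraction of triggered samples is at most $8D\cdot34/\sqrt L\le L^{-1/4}$.
- If $\bar A\ge\sqrt L$, all neighbors of untriggered samples lie in a set of density at most $1/8+2/8<1/2$. Hence fewer than $n^\epsilon$ samples are untriggered.

**Step 3: Anomalous samples.** For $I_1$, take the disperser with $s=L^{-1/4}$ and assign tests to its right vertices as evenly as possible. Its left vertices are the anomalous samples. Each *owns* the $O(\log B/\log L)$ tests of its neighbors. For $I_2$, each anomalous sample owns one test, with the tests again used as evenly as possible.

**Step 4: Measures.** Create a measure for each anomalous sample and each choice of one accepted answer for every test that it owns. The chosen labels, placed at their variables, form a list assignment. The measure flags its own anomalous sample and the normal samples triggered by this assignment, and nothing else. The stated running times follow.

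For a selection $S'$, let $A$ be the union of the list assignments of its members. Then $S'$ flags exactly the normal samples triggered by $A$. Moreover, $A$ covers every test owned by a flagged anomalous sample.

**Step 5: Analysis.** If the system is satisfiable, select for each anomalous sample the measure that follows a fixed satisfying assignment. Then $d=1$ and $\bar A\le1$, so $w\le L^{-1/4}$.

Now suppose that the system is $L$-sound and that at least $n^\epsilon$ normal samples are unflagged. Step 2 gives $\bar A<\sqrt L$. By Markov's inequality, at most a $k/\sqrt L$ fraction of the tests read a list longer than $L$. Emptying these lists and applying soundness shows that $A$ covers at most a $(k+1)/\sqrt L$ fraction of all tests. Twice this fraction is less than $L^{-1/4}$. This proves the claim for $I_2$, and Fact 1 gives the claim for $I_1$. □

### C. Similarity Measure Selection

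Applying Theorem 1 to two different test systems gives our main result.

*Theorem 2:* For every $\epsilon\in(0,1)$ there is $c>0$ such that:

- **(a)** $\mathrm{Gap}_\epsilon\big(2^{-(\log n)^{1-\epsilon}},\,n^\epsilon\big)$ is NP-hard.
- **(b)** $\mathrm{Gap}_\epsilon\big(n^{-c/\log\log n},\,n^{1-c/\log\log n}\big)$ is NP-hard.
- **(c)** $\mathrm{Gap}_\epsilon\big(n^{-c/\log\log n},\,n^\epsilon\big)$ has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.

Appendix A contains the proof, and Appendix B derives the consequence for the dual problem. For SMS itself we obtain the following.

*Corollary 1:* Fix $0<\gamma\le\hat\gamma<1$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm always finds a selection with $w(S')\le\hat\gamma$ and $d(S')\ge\mathrm{OPT}_\gamma/n^{1-\epsilon}$, even on instances with $\mathrm{OPT}_\gamma=1$.

*Proof:* Use Theorem 2(a) with $\epsilon/2$. A large Yes instance has $\mathrm{OPT}_\gamma=1$. On it, the output would flag at least $n^\epsilon/2\ge n^{\epsilon/2}$ anomalies and leave at least $(1-\hat\gamma)n/2\ge n^{\epsilon/2}$ normal samples unflagged. A No instance has no such selection. □

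## V. Conclusions

Assuming $\mathrm P\ne\mathrm{NP}$, the approximation exponent of SMS in the number of samples is exactly 1 for every fixed threshold in $(0,1)$. Relaxing the threshold does not change it. Substantially better guarantees must therefore use structure in the classification matrices that arise in practice.

Two questions are not settled here. One is whether Theorem 2(c) holds under $\mathrm P\ne\mathrm{NP}$ alone. The other is whether NP-hardness persists when the promised false positive rate is $n^{-\Omega(1)}$.

## Appendix A: Proof of Theorem 2

Throughout, $N$ is the size of the instance from which we reduce, and it is sufficiently large.

### A. Proof of Part (a)

*Fact 2 ([6]; see [7, Theorem 1.5]):* For every fixed $\beta\in(0,1)$, every language in NP has a PCP with $O(\log N)$ random bits, a constant number $k$ of queries, perfect completeness, soundness error $\eta=2^{-(\log N)^\beta}$ and alphabet size $\eta^{-O(1)}$.

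Take $\beta=1-\epsilon/2$, and assume without loss of generality that the $k$ queries are distinct. Regard each random string as a test, and put $L=\lfloor\eta^{-1/(k+1)}\rfloor$. Add unused labels if needed so that $|\Sigma|\ge L$.

An input in the language gives a satisfiable system. For any other input, consider lists of size at most $L$ and pick a random label from each nonempty list. Every covered test accepts with probability at least $L^{-k}$. The covered fraction is thus at most $L^k\eta\le1/L$, so the system is $L$-sound.

Here $a=L^{O(1)}$, and we may take $N\le B\le N^{O(1)}$. Theorem 1 therefore constructs $I_1$ in polynomial time. Since $\log L=\Theta((\log n)^{1-\epsilon/2})$, we have $L^{-1/4}\le2^{-(\log n)^{1-\epsilon}}$. This proves (a). □

### B. Decoding Without Enlarging Lists

For (b) and (c) we reduce from 3-coloring an $N$-vertex simple graph. Set
$$L=\lceil N^{1/\log\log N}\rceil .$$
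Choose a prime $p\in[L^{21},2L^{21}]$. Let $m$ be the least power of two with $m\ge\log\log N$, and let $E=\mathbb F_{p^m}$. Then $L^m\ge N$ and $|E|=N^{O(1)}$. Fix an $\mathbb F_p$-basis of every subfield of $E$, with basis $\{1\}$ for $\mathbb F_p$. Write $t^{(1)},t^{(2)},\dots$ for the coordinates of an element $t$.

We need two notions of degree for a function $f:F^M\to E$, where $F$ is a subfield of order $q$.

- It has *coordinate degree* at most $D$ if it is given by a polynomial over $\mathbb F_p$ of total degree at most $D$ in the coordinates of its arguments.
- It has *weight* at most $\Delta$ if it is given by a polynomial in $E[X_1,\dots,X_M]$ of total degree at most $\Delta q/p$.

Both notions apply componentwise to vector-valued maps. Completeness uses the first and soundness uses the second.

Each coordinate has the form $\mathrm{Tr}_{F/\mathbb F_p}(\beta X)$, a polynomial of degree $q/p$. Hence weight is at most coordinate degree. Weights are subadditive under products. By the Schwartz–Zippel lemma, a nonzero function of weight at most $\Delta$ vanishes on at most a $\Delta/p$ fraction of its domain.

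*Lemma 1:* Let $\Delta\le L^2$. For each $r\in F^5$, let $\Lambda(r)\subseteq E$ have at most $L$ elements. There are a set $Z\subseteq F^5$ of density at most $5/L^3$ and functions $G_{r,\alpha}:F^5\to E$ of weight at most $\Delta$, indexed by $(r,\alpha)\in F^5\times E$, with the following property. For every affine map $\pi:F^2\to F^5$ and every $g:F^2\to E$ of weight at most $\Delta$, all but a $6/L^3$ fraction of the points $\xi\in F^2$ satisfy
$$\pi(\xi)\notin Z\ \text{ and }\ g(\xi)\in\Lambda(\pi(\xi))\quad\Longrightarrow\quad G_{\pi(\xi),g(\xi)}\circ\pi=g. \tag{1}$$

*Proof:* Consider polynomials $R(X_1,\dots,X_5,Y)$ over $E$ with degree at most $q/L^3$ in each $X_i$ and at most $L^{16}$ in $Y$. They have more than $Lq^5$ coefficients. Hence some nonzero $R$ vanishes at every $(r,\alpha)$ with $\alpha\in\Lambda(r)$.

Let $J$ be the degree of $R$ in $Y$, and let $C(X)$ be the coefficient of $Y^J$. Let $Z$ be the zero set of $C$ in $F^5$, which has density at most $5/L^3$. Write $R_i=\partial^iR/\partial Y^i$. Then $R_J=J!\,C$, and $J!\ne0$ because $J<p$.

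For $r\notin Z$ and $\alpha\in\Lambda(r)$, let $\mu\ge1$ be the least index with $R_\mu(r,\alpha)\ne0$. Then $\alpha$ is a simple root of $R_{\mu-1}(r,Y)$. By Hensel's lemma there is a unique power series $\Gamma$ in $X-r$ with constant term $\alpha$ and $R_{\mu-1}(X,\Gamma)=0$. Let $G_{r,\alpha}$ be its truncation to total degree at most $\Delta q/p$. For all other pairs put $G_{r,\alpha}=0$.

Fix $\pi$, and represent $g$ by a polynomial of degree at most $\Delta q/p$. If $C\circ\pi$ is the zero polynomial, (1) is vacuous. Otherwise there is a least index $i$ for which $R_i(\pi,g)$ is a nonzero polynomial. Its degree is at most
$$5q/L^3+L^{16}\Delta q/p\le6q/L^3 ,$$
so it vanishes on at most a $6/L^3$ fraction of $F^2$.

Let $\xi$ be any other point that satisfies the premise of (1), and put $r=\pi(\xi)$ and $\alpha=g(\xi)$. The minimality of $i$ gives $\mu=i$. As power series around $\xi$, both $g$ and $\Gamma\circ\pi$ are roots of $R_{\mu-1}(\pi,Y)$ with constant term $\alpha$. This root is simple at $\xi$, so uniqueness in Hensel's lemma gives $g=\Gamma\circ\pi$. Since $\pi$ is affine, composition with $\pi$ commutes with truncation by total degree. Truncation leaves $g$ unchanged, so $g=G_{r,\alpha}\circ\pi$. □

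### C. Opening a Polynomial

We next build a procedure that reads a value of a polynomial map on $E^2$ from $O(\log\log N)$ variables.

**Stages.** Start with $F_0=E$, $\kappa_0=2m+1$ and $D_0=6mL$. Stage $j\ge1$ specifies a field $F_j$, the number $\kappa_j=[F_j:\mathbb F_p]$, a map $\phi_j:F_{j-1}^2\to F_j^4$, and integers $h_j$ and $D_j$.

- *Halving stage*, used if $F_{j-1}\ne\mathbb F_p$. Let $F_j$ be the subfield with $[F_{j-1}:F_j]=2$, and let $\phi_j$ be an $F_j$-linear bijection. Put $h_j=1$ and $D_j=D_{j-1}+\kappa_{j-1}$.
- *Root stage*, used if $F_{j-1}=\mathbb F_p$ and $D_{j-1}>18$. Put $F_j=\mathbb F_p$, $h_j=\lceil\sqrt{D_{j-1}}\rceil$, $D_j=\lfloor3\sqrt{D_{j-1}}\rfloor$ and $\phi_j(t,y)=(t,y,t^{h_j},y^{h_j})$.

We stop when neither rule applies, after $T$ stages. Each stage has two properties.

**(P1)** Every function on $F_{j-1}^2$ of coordinate degree at most $D_{j-1}$ equals $\hat f\circ\phi_j$ for some $\hat f$ of coordinate degree at most $D_j-\kappa_{j-1}+1$.

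In a halving stage this is a linear change of coordinates. In a root stage $\kappa_{j-1}=1$, and dividing each exponent by $h_j$ with remainder gives degree at most $2(h_j-1)+D_{j-1}/h_j\le3\sqrt{D_{j-1}}$.

**(P2)** If $G$ on $F_j^4$ has weight at most $\Delta$, then $G\circ\phi_j$ has weight at most $h_j\Delta$.

This is immediate in a root stage. In a halving stage, the components of $\phi_j$ are $F_j$-linear and hence are polynomials of degree at most $|F_j|$. The composition has degree at most $\Delta|F_j|^2/p=\Delta|F_{j-1}|/p$.

After the $\log m$ halving stages, the degree bound is some $D^*\le7mL$. After $i$ root stages it is at most $9(D^*/9)^{2^{-i}}$. The number of root stages is therefore some $\tau\le\lceil\log\log D^*\rceil$, and
$$T\le\sum_{j=0}^T\kappa_j=O(\log\log N). \tag{2}$$

Define $\Delta_T=18$ and $\Delta_{j-1}=h_j(\Delta_j+\kappa_{j-1})$. The $i$th root stage has $h_j\le6(D^*/9)^{2^{-i}}$ and $\Delta_{j-1}\le2h_j\Delta_j$. The halving stages add at most $3m+1$ in total. Hence, for every $j\ge1$,
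$$\Delta_j+\kappa_{j-1}\le\Delta_0\le18\cdot12^\tau D^*+3m+1\le L^2. \tag{3}$$

**Linking consecutive stages.** For $1\le i\le\kappa_{j-1}$, choose $\theta_{j,i}\in F_j$ with first coordinate $i$. Lagrange interpolation in that coordinate gives functions $\lambda_{j,i}$ on $F_j$, of coordinate degree at most $\kappa_{j-1}-1$, such that $\lambda_{j,i}(\theta_{j,i'})$ is 1 if $i=i'$ and 0 otherwise. For $v\in E^{\kappa_{j-1}}$, $v'\in E^{\kappa_j}$ and $(t,y)\in F_j^2$, put
$$\Phi_j(v,v';t,y)=\sum_{i=1}^{\kappa_{j-1}}\lambda_{j,i}(y)\,v[i]+\sum_{l=1}^{\kappa_j}t^{(l)}\,v'[l].$$
In particular,
$$\Phi_j(v,v';0,\theta_{j,i})=v[i]. \tag{4}$$

**The opening.** To open at $u_0\in E^2$, choose independent uniform triples $\rho_j=(z_j,y_j,t_j)\in F_j^4\times F_j\times(F_j\setminus\{0\})$ for $1\le j\le T$. Define
$$r_j=(z_j,y_j),\qquad u_j=(t_j,y_j),\qquad b_j=\frac{z_j-\phi_j(u_{j-1})}{t_j}.$$
Define *histories* by $H_0=\emptyset$ and $H_j=(H_{j-1},u_{j-1},b_j)$. Note that $H_j$ does not contain $u_j$. There is a variable $[H_{j-1},r_j]$ for every $j$ and every possible value of this pair. There is also a *final* variable $[H_T]$ for every possible history of length $T$.

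A *transcript* is a tuple $(v_0,\dots,v_{T-1},P)$, where $v_j\in\mathbb F_p^{\kappa_j}$ and $P$ is a bivariate polynomial over $\mathbb F_p$ of degree at most 18. Its *output* is $v_0$. Put $v_T=P(u_T)$ and $\alpha_j=\Phi_j(v_{j-1},v_j;u_j)$. The transcript gives

- the label $(v_0,\dots,v_{j-2};\alpha_j)$ to the stage-$j$ variable $[H_{j-1},r_j]$, and
- the label $(v_0,\dots,v_{T-1};P)$ to the final variable $[H_T]$.

The transcript is *supported* by a list assignment if each of these labels lies in the list of its variable. We ignore labels that have the wrong form for their variable.

*Lemma 2:*

1. For every $P_0:E^2\to\mathbb F_p^{\kappa_0}$ of coordinate degree at most $D_0$, there is an assignment of singletons under which every opening at every $u_0$ has a supported transcript with output $P_0(u_0)$.
2. For every assignment $A$ of lists of size at most $L$, there are maps $P^{r,\alpha}:E^2\to E^{\kappa_0}$ of weight at most $L^2$ with the following property. For every $u_0$, with probability at least $1-17T/L^2$, all supported transcripts satisfy $v_0=P^{r_1,\alpha_1}(u_0)$.

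*Proof of 1:* We attach to each history $H$ of length $j$ a map $P_H:F_j^2\to\mathbb F_p^{\kappa_j}$ of coordinate degree at most $D_j$, starting from $P_\emptyset=P_0$.

Let $H$ have length $j-1$. Apply (P1) to the components of $P_H$ to get functions $\hat f_i$, and set $f_H(z,y)=\sum_i\lambda_{j,i}(y)\hat f_i(z)$. For $H'=(H,u,b)$, the function $f_H(\phi_j(u)+tb,y)$ of $(t,y)$ has coordinate degree at most $D_j$. Grouping the monomials that contain a coordinate of $t$, we can write
$$f_H(\phi_j(u)+tb,\,y)=\Phi_j\big(P_H(u),P_{H'}(t,y);t,y\big)$$
with $P_{H'}$ of coordinate degree at most $D_j$.

Use the transcript with $v_j=P_{H_j}(u_j)$ and $P=P_{H_T}$, which is allowed since $D_T\le18$. Then $\alpha_j=f_{H_{j-1}}(r_j)$, and $v_0,\dots,v_{j-2}$ are determined by $H_{j-1}$. Likewise, the final label is determined by $H_T$. Each label thus depends only on its variable, as required.

*Proof of 2:* We prove the following claim by downward induction on $j$.

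*Claim.* For each history $H_j$ and each $\rho_{>j}=(\rho_{j+1},\dots,\rho_T)$, there is a set $\mathcal L(H_j,\rho_{>j})$ of at most $L$ tuples $(v_0,\dots,v_{j-1};Q)$, where $Q:F_j^2\to E^{\kappa_j}$ has weight at most $\Delta_j$. For every $u_j$, the following holds with probability at least $1-17(T-j)/L^2$ over $\rho_{>j}$. Every transcript supported at all stages after $j$ and at the final variable has $v_j=Q(u_j)$ for some $Q$ with $(v_0,\dots,v_{j-1};Q)\in\mathcal L(H_j,\rho_{>j})$.

For $j=T$, take the list of $[H_T]$.

Assume the claim for $j$, and fix a history $H$ of length $j-1$. Let $\Lambda(r)$ consist of the last entries of the labels in $A([H,r])$. Apply Lemma 1 over $F_j$ with $\Delta=\Delta_j+\kappa_{j-1}$, as (3) permits. Define
$$Q^{r,\alpha}(u)=\big(G_{r,\alpha}(\phi_j(u),\theta_{j,i})\big)_{1\le i\le\kappa_{j-1}} .$$
By (P2), this map has weight at most $\Delta_{j-1}$. Form $\mathcal L(H,\rho_{>j-1})$ from $A([H,r_j])$ by replacing the last entry $\alpha$ of each label by $Q^{r_j,\alpha}$. This set has at most $L$ members and does not depend on $u_{j-1}$.

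Now fix $u_{j-1}$. The pair $(b_j,u_j)$ is uniform on $F_j^4\times((F_j\setminus\{0\})\times F_j)$ and independent of $\rho_{>j}$. Let $\pi(t,y)=(\phi_j(u_{j-1})+tb_j,\,y)$, so that $\pi(u_j)=r_j$. We exclude three events.

- The conclusion of the claim fails for $(H_j,u_j)$. Conditioning on $(b_j,u_j)$ bounds the probability by $17(T-j)/L^2$.
- The point $r_j$ lies in $Z$. This has probability at most $5/L^3$.
- For some $(v_0,\dots,v_{j-1};Q)\in\mathcal L(H_j,\rho_{>j})$, implication (1) fails at $\xi=u_j$ for the function $g(t,y)=\Phi_j(v_{j-1},Q(t,y);t,y)$.

To bound the third event, condition on $b_j$ and $\rho_{>j}$. This fixes $\pi$ and at most $L$ functions $g$, each of weight at most $\Delta$. The point $u_j$ remains uniform on at least half of $F_j^2$. By Lemma 1, the probability is at most $2L\cdot6/L^3$. The three events together therefore have probability at most $17(T-j+1)/L^2$.

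Outside these events, take a transcript supported from stage $j$ onward. One of the functions $g$ above is built from its own $v_{j-1}$ and satisfies $g(u_j)=\alpha_j\in\Lambda(r_j)$. By (1), $G_{r_j,\alpha_j}\circ\pi=g$. Evaluating at the points $(0,\theta_{j,i})$ and using (4) gives $v_{j-1}=Q^{r_j,\alpha_j}(u_{j-1})$. Since the stage-$j$ label is in its list, $(v_0,\dots,v_{j-2};Q^{r_j,\alpha_j})$ belongs to $\mathcal L(H,\rho_{>j-1})$. This proves the claim for $j-1$.

The step from $j=1$ to $j=0$ gives part 2, with $P^{r,\alpha}=Q^{r,\alpha}$. □

### D. Proof of Parts (b) and (c)

**The test system.** Let $U\subseteq E$ consist of the elements whose coordinates all lie in $\{0,\dots,L-1\}$. After adding isolated vertices, identify the vertex set with $U$. By interpolation, extend the indicators of equality and adjacency on $U^2$ to functions $\mathrm{Eq}$ and $\mathrm{Adj}$ on $E^2$ of coordinate degree at most $2mL$. Put
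$$\Psi(x,x',e,e')=\mathrm{Eq}(x,x')(e^3-e)+\mathrm{Adj}(x,x')\big((e-e')^2-1\big)\big((e-e')^2-4\big).$$
A function $\chi:U\to E$ is a proper coloring with colors $-1,0,1$ exactly when $\Psi(x,x',\chi(x),\chi(x'))$ vanishes on $U^2$. For $1\le i\le2m$, let $W_i(x,x')=\prod_{h=0}^{L-1}(\zeta_i-h)$, where $\zeta_i$ is the $i$th coordinate of $(x,x')$.

A test is specified by $x,x'\in E$ and $\rho_1,\dots,\rho_T$. It performs openings at $(x,x')$, $(x,0)$ and $(x',0)$, all with these same $\rho_j$. It accepts the labels of any three transcripts that have the same $\alpha_1$ and whose respective outputs $v,v',v''$ satisfy
$$\Psi\big(x,x',v'[\kappa_0],v''[\kappa_0]\big)=\sum_{i=1}^{2m}W_i(x,x')\,v[i]. \tag{5}$$

Each test reads $k=3(T+1)$ variables. By (2), the numbers of variables, labels, tests and accepted answers are all $p^{O(\log\log N)}=N^{O(1)}$. The system can be written down in polynomial time.

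**Colorable graphs.** Extend a proper coloring to a function $\chi$ on $E$ of coordinate degree at most $mL$. Then $\Psi(x,x',\chi(x),\chi(x'))$ has coordinate degree at most $6mL$ and vanishes on $U^2$. As in [1], divide it successively by $W_1,\dots,W_{2m}$. The remainder has degree less than $L$ in each coordinate and vanishes on $U^2$, so it is zero. The function therefore equals $\sum_iW_iQ_i$, where each $Q_i$ has coordinate degree at most $6mL$.

Apply Lemma 2(1) to $P_0(x,x')=(Q_1,\dots,Q_{2m},\chi(x))$. The three outputs satisfy (5). The three openings share their first variable, so their values of $\alpha_1$ agree. Hence the system is satisfiable.

**Non-colorable graphs.** Fix lists of size at most $L$. For all but a $51T/L^2$ fraction of the tests, the conclusion of Lemma 2(2) holds for all three openings. If such a test is covered, then for some $P=P^{r_1,\alpha}$ with $\alpha\in A([\emptyset,r_1])$, the function
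$$\Theta_P(x,x')=\Psi\big(x,x',P(x,0)[\kappa_0],P(x',0)[\kappa_0]\big)-\sum_{i=1}^{2m}W_i(x,x')\,P(x,x')[i]$$
vanishes at the point chosen by the test.

This function has weight at most $2mL+4L^2\le5L^2$. It is nonzero, since the $W_i$ vanish on $U^2$ and $x\mapsto P(x,0)[\kappa_0]$ is not a proper coloring. Given $r_1$, there are at most $L$ choices of $P$, and $(x,x')$ is uniform. The covered fraction is thus at most
$$\frac{51T}{L^2}+\frac{5L^3}{p}\le\frac1L ,$$
so the system is $L$-sound.

**Conclusion.** Theorem 1 applies with $N\le B\le N^{O(1)}$ and $a=N^{O(1)}$. Since $N\le n\le N^{O(1)}$, we have $L^{-1/4}\le n^{-c/\log\log n}$ for some $c=c(\epsilon)>0$. Instance $I_2$ is constructed in polynomial time, which proves (b). Instance $I_1$ is constructed in time $N^{O(\log N/\log L)}=N^{O(\log\log N)}$, which proves (c). □

## Appendix B: The Dual Problem

The dual problem $\mathrm{SMS}^{-1}$ of [16] minimizes $w(S')$ subject to $d(S')\ge\gamma'$. For $\gamma'=1$ it is Red-Blue Set Cover, with normal samples red and anomalous samples blue.

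*Theorem 3:* There is a constant $c'>0$ such that, for every fixed $\gamma'\in(0,1]$, $\mathrm{SMS}^{-1}$ cannot be approximated in polynomial time within $n^{c'/\log\log n}$ unless P = NP. This holds even if the algorithm need only reach detection rate $n^{-c'/\log\log n}$.

*Proof:* Use Theorem 2(b) with $\epsilon=1/2$, and put $\delta=n^{-c/\log\log n}$ and $c'=c/2$. In a Yes instance the optimum is at most $\delta$, so the algorithm would return a selection with $w\le\sqrt\delta$ and $d\ge\sqrt\delta$. For large $n$, this selection leaves at least $n/4\ge\sqrt n$ normal samples unflagged and flags at least $\sqrt\delta\,n/2\ge\delta n$ anomalies. A No instance has no such selection, so checking the output decides the gap problem. □

These instances have size $n^{O(1)}$. With a smaller constant $c'$, Theorem 3 therefore also holds when $n$ denotes the total input size.
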